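# Iteration count vs. generalization error for high-dimensional linear prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest generalization error that can be reached in $t$ gradient iterations in the high-dimensional linear model with random effects and unknown feature covariance. The limiting error of optimally tuned ridge regression is known to be $\sigma^2\{1/(\lambda^*v(-\lambda^*))-1\}$, where $v$ is the Stieltjes transform of the limiting spectrum of the Gram matrix. We show that the best error after $t$ iterations is given by the same formula with $v$ replaced by its $t$-th Padé approximant. The lower bound covers nonlinear and adaptive algorithms, even if they multiply the design matrix by $o(n)$ vectors per iteration.

The bound is attained, for every fixed $t$ and in a single run, by a fully data-driven version of regularized gradient descent with momentum. Its parameters are computed from the Lanczos coefficients of the Gram matrix with the first pair deleted, and the deleted pair tunes the penalty. Its limiting error decreases monotonically in $t$ if and only if $\lambda\ge\lambda^*$. We also identify the optimal error for arbitrary deterministic signals.

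## 1. Introduction

When a regression problem is too large for a direct solver, the accuracy of a predictor is limited by the number of affordable iterations as well as by the sample size. Stark and Steinberger (2025) study this situation in the linear model with random effects, where ridge regression with a penalty $\lambda^*$ is the natural benchmark. They show that the generalization error of regularized gradient descent (RGD) decreases with every iteration whenever $\lambda\ge\lambda^*$ (see also Sonthalia, Lok and Rebrova, 2024). They therefore recommend estimating $\lambda^*$ and then iterating for as long as the budget allows.

This raises the question of how much a given budget can buy. *What is the smallest generalization error that any algorithm can reach in $t$ iterations, and can one algorithm reach it for every $t$?*

Numerical analysis does not answer this question. Conjugate gradients (CG) minimize the training objective over a Krylov space, whereas the generalization error is measured in the norm of the unknown population covariance $\Sigma$. We will see that the error of CG need not even be monotone at $\lambda^*$. Statistical comparisons of CG with gradient flow hold up to constant factors (Hucker, Reiß and Stark, 2025), and query lower bounds for linear systems concern worst-case matrices (Dereziński, Epperly and Meyer, 2026).

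Exact answers exist in two restricted settings. For Gaussian designs with independent entries, Bayes approximate message passing is optimal at each iteration among general first-order methods (Celentano, Montanari and Wu, 2020; Montanari and Wu, 2024). Using this for correlated features requires knowledge of $\Sigma$. The second setting restricts the estimator to a Krylov space. There, orthogonal polynomials give average-case optimal solvers (Fischer, 1996; Pedregosa and Scieur, 2020), and Lu, Goodhill and Hu (2026) recently targeted the prediction risk by minimizing a leave-one-out criterion.

In this paper we remove both restrictions and obtain the optimal error in closed form. The starting point is an observation on the formula of Ledoit and Péché (2011): passing from in-sample to out-of-sample quantities amounts to deleting the first row and column of a Jacobi matrix.

### 1.1. Our contributions

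Throughout, $t$ is arbitrary but fixed, and $p/n\to\gamma\in(0,\infty)$.

- We construct a momentum version of RGD whose limiting error after $t$ iterations is, for every $\lambda>0$, the ridge formula with $v$ replaced by its Padé approximant $v_t$. The method costs twice as much per iteration as RGD, tuning included, and does not require Gaussian data (cf. Theorem 2.2).
- We show that this error is monotone in $t$ exactly when $\lambda\ge\lambda^*$, and that $\lambda^*$ is the best penalty at every iteration (cf. Theorem 2.3).
- We prove a matching lower bound for all algorithms that access the design through $o(n)$ matrix-vector products. The minimax error after $t$ iterations is therefore
$$\sigma^2\Big(\frac1{\lambda^*v_t(-\lambda^*)}-1\Big)\tag{1.1}$$
(cf. Theorem 3.3).
- For Gaussian data we extend the lower bound to arbitrary deterministic signals and attain it without any tuning parameter (cf. Theorem 3.4).

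### 1.2. Notation and definitions

We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\|w\|_A^2=w^\top Aw$. For an $n\times p$ matrix $X$ and $y\in\mathbb R^n$, put
$$\hat\Sigma=n^{-1}X^\top X,\qquad K=n^{-1}XX^\top,\qquad \hat\beta_q=q(\hat\Sigma)\,n^{-1}X^\top y,$$
where $q$ is a polynomial. The Krylov space of order $t$ is $\mathcal K_t=\{\hat\beta_q:\deg q<t\}$, with $\mathcal K_0=\{0\}$. The letter $C$ denotes constants that do not depend on $n$. Unless stated otherwise, limits of random variables are in probability as $n\to\infty$.

## 2. Regularized gradient descent with momentum

### 2.1. Model, risk measure and benchmark

Let $y=X\beta+u$ with $X=Z\Sigma^{1/2}$ and $\Sigma=\Sigma_n$. We adopt the conditions of Stark and Steinberger (2025).

**Assumptions.**

- **(A1)** $\gamma_n=p/n\to\gamma\in(0,\infty)$.
- **(A2)** The matrices $\Sigma_n$ are nonzero, positive semidefinite and uniformly bounded in norm.
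- **(A3)** The entries of $Z$ are independent, with Lebesgue densities, mean zero, variance one and uniformly bounded moments of some order greater than four.
- **(A4)** The spectral distribution of $\Sigma_n$ converges weakly to a law $H\ne\delta_0$.
- **(A5)** The vectors $\sqrt p\,\beta$ and $u$ have independent centered entries with variances $\tau^2>0$ and $\sigma^2>0$, respectively, and uniformly bounded fourth moments. Moreover, $Z$, $\beta$ and $u$ are independent.

The loss of an estimator is $\ell(\hat\beta)=\|\hat\beta-\beta\|_\Sigma^2$, and its generalization error is $\mathrm R_\Sigma(\hat\beta)=\mathbb E(\ell(\hat\beta)\mid X)$. Put $\lambda^*=\sigma^2\gamma/\tau^2$ and $m_j=\int x^j\,dH(x)$.

We use three classical facts, which are established under (A1)–(A4) in Stark and Steinberger (2025, Theorem 3.5, Lemma 3.8 and Lemma C.1). First, the spectral distribution of $K$ converges weakly, almost surely, to a law $\bar F$. With $v(z)=\int(s-z)^{-1}d\bar F(s)$, the function $\varphi(\lambda)=1/v(-\lambda)$ satisfies
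$$\varphi(\lambda)=\lambda+\gamma\int\frac{x\,\varphi(\lambda)}{x+\varphi(\lambda)}\,dH(x),\qquad\lambda>0.\tag{2.1}$$
Second, the Ledoit–Péché formula holds:
$$\frac1n\operatorname{tr}\big(\Sigma(\hat\Sigma+\lambda I)^{-1}\big)\to\frac{\varphi(\lambda)}\lambda-1,\qquad\lambda>0.\tag{2.2}$$
Third, there is a constant $\Lambda$ such that the event $E_n=\{\|\hat\Sigma\|\le\Lambda\}$ has probability tending to one. In particular, $\bar F$ is supported in $[0,\Lambda]$.

The ridge estimator $\hat\beta_R(\lambda)$ minimizes $L_\lambda(w)=\|y-Xw\|^2/(2n)+\lambda\|w\|^2/2$. In terms of $\varphi$, its limiting generalization error (Dobriban and Wager, 2018; Stark and Steinberger, 2025, Theorem 3.9) is
$$\mathrm R(\lambda)=\frac{\tau^2}\gamma\big\{\varphi(\lambda)+(\lambda^*-\lambda)\varphi'(\lambda)\big\}-\sigma^2.\tag{2.3}$$

### 2.2. The Jacobi matrix and the out-of-sample error

The law $\bar F$ has mean $\gamma m_1>0$ by (2.1), and it has a density on $(0,\infty)$ (Silverstein and Choi, 1995). Its support is thus infinite, and its orthonormal polynomials satisfy
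$$b_{j+1}P_{j+1}(s)=(s-a_j)P_j(s)-b_jP_{j-1}(s),\qquad P_0=1,\quad P_{-1}=0,\tag{2.4}$$
with $b_j>0$ for all $j\ge1$. Let $T$ be the infinite tridiagonal matrix with diagonal $a_0,a_1,\dots$ and off-diagonal $b_1,b_2,\dots$. Its spectral measure at the first basis vector is $\bar F$.

Let $J$ be $T$ *without its first row and column*, and let $J_t$ be the leading $t\times t$ block of $J$. Denote by $\nu$ and $\nu_t$ the spectral measures of $J$ and $J_t$ at their first basis vectors. Both are supported in $[0,\Lambda]$, and $\nu$ has infinite support. The measure $\nu_t$ is the Gauss quadrature rule for $\nu$: it has $t$ atoms and integrates polynomials of degree at most $2t-1$ exactly (see Golub and Meurant, 2010).

By the Schur complement formula,
$$\varphi(\lambda)=\lambda+a_0-b_1^2\int\frac{d\nu(s)}{s+\lambda}.\tag{2.5}$$
Replacing $\nu$ by $\nu_t$, with $\nu_0=0$, gives
$$\varphi_t(\lambda)=\lambda+a_0-b_1^2\int\frac{d\nu_t(s)}{s+\lambda}
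=\lambda+a_0-\cfrac{b_1^2}{\lambda+a_1-\cfrac{b_2^2}{\ddots-\cfrac{b_t^2}{\lambda+a_t}}}.$$
The function $v_t(z)=1/\varphi_t(-z)$ is the Padé approximant of $v$ at infinity of type $[t/(t+1)]$. Expanding (2.1) in powers of $1/\lambda$ shows that it depends only on $\gamma$ and $m_1,\dots,m_{2t+1}$. For example,
$$a_0=\gamma m_1,\qquad b_1^2=\gamma m_2,\qquad a_1=\gamma m_1+m_3/m_2.\tag{2.6}$$

The next lemma shows that $J$ governs the out-of-sample error.

**Lemma 2.1.** *Under (A1)–(A5), the following holds for every polynomial $q$.*

*(a) $n^{-1}\operatorname{tr}\big(\Sigma\hat\Sigma q(\hat\Sigma)\big)\to b_1^2\int q\,d\nu$.*

*(b) The loss $\ell(\hat\beta_q)$ converges to*
$$\mathcal E(q)=\frac{\tau^2}\gamma\Big(a_0-b_1^2\int\big\{2q(s)-(s+\lambda^*)q(s)^2\big\}\,d\nu(s)\Big).$$

### 2.3. Definition and tuning

Let $z_0\in\mathbb R^n$ have independent entries $\pm n^{-1/2}$ with equal probabilities, drawn independently of the data. Put $z_{-1}=0$ and $\hat b_0=0$, and run the Lanczos recursion
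$$\hat a_j=z_j^\top Kz_j,\qquad \hat b_{j+1}z_{j+1}=(K-\hat a_jI)z_j-\hat b_jz_{j-1},$$
where $\hat b_{j+1}\ge0$ makes $z_{j+1}$ a unit vector. If the right-hand side vanishes, all remaining coefficients are set to zero.

*Momentum RGD* (MRGD) starts from $\hat\beta_0=\hat\beta_{-1}=0$ and $\eta_0=0$ and iterates
$$\begin{aligned}\eta_t&=\big(\lambda+\hat a_t-\hat b_t^2\,\eta_{t-1}\big)^{-1},\\
\hat\beta_t&=\hat\beta_{t-1}-\eta_t\nabla L_\lambda(\hat\beta_{t-1})+\hat b_t^2\,\eta_t\eta_{t-1}\,(\hat\beta_{t-1}-\hat\beta_{t-2}).\end{aligned}\tag{2.7}$$
We write $\hat\beta_t(\lambda)$ for the result. The two recursions can run side by side, so the number of iterations need not be chosen in advance.

Since $\eta_0=0$, the coefficients $\hat a_0$ and $\hat b_1$ never affect (2.7). They are exactly the two numbers needed for tuning. With $\hat\rho=y^\top Ky/\|y\|^2$, define
$$\hat\lambda_n=\Big\{\Big(\frac{\hat b_1^2}{\hat\rho-\hat a_0}-\hat a_0\Big)\vee\lambda_1\Big\}\wedge\lambda_2,$$
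where $0<\lambda_1<\lambda^*<\lambda_2<\infty$, and put $\hat\lambda_n=\lambda_2$ if $y=0$ or $\hat\rho\le\hat a_0$. This is the moment estimator of Dicker (2014) and Stark and Steinberger (2025) with randomized traces, as in Wu and Sankararaman (2018). It needs no additional matrix-vector product.

### 2.4. Generalization error of MRGD

In analogy with (2.3), define
$$\mathrm R_t(\lambda)=\frac{\tau^2}\gamma\big\{\varphi_t(\lambda)+(\lambda^*-\lambda)\varphi_t'(\lambda)\big\}-\sigma^2 .$$
Note that $\mathrm R_t(\lambda^*)$ is the quantity (1.1).

**Theorem 2.2.** *Under (A1)–(A5), for every $t\ge1$ and $\lambda>0$,*
$$\mathrm R_\Sigma\big(\hat\beta_t(\lambda)\big)\to\mathrm R_t(\lambda)\qquad\text{and}\qquad \mathrm R_\Sigma\big(\hat\beta_t(\hat\lambda_n)\big)\to\mathrm R_t(\lambda^*).$$
*The same limits hold for the loss $\ell$.*

**Theorem 2.3.** *The limits have the following properties.*

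*(a) If $\lambda\ge\lambda^*$, then $\mathrm R_t(\lambda)$ is strictly decreasing in $t$. If $0<\lambda<\lambda^*$, it is nonincreasing up to a finite index and strictly increasing afterwards. In both cases $\mathrm R_t(\lambda)\to\mathrm R(\lambda)$ as $t\to\infty$.*

*(b) For every $t\ge1$, the unique minimizer of $\mathrm R_t$ is $\lambda^*$, and $\mathrm R_t(\lambda^*)=\min_{\deg q<t}\mathcal E(q)$.*

*(c) With $\kappa=1+\Lambda/\lambda^*$,*
$$\mathrm R_t(\lambda^*)-\mathrm R(\lambda^*)\le4\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2t}\big\{\mathrm R_0(\lambda^*)-\mathrm R(\lambda^*)\big\}.$$

By (a) and (c), the monotonicity threshold of Stark and Steinberger (2025, Theorem 2.5) survives acceleration, in the large-sample limit. By (b), a small budget is no reason to reduce the penalty. Under-regularizing and stopping early is strictly worse than using $\lambda^*$ for the same number of iterations.

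**Remark 2.4** (On isotropic features). If $H=\delta_1$, then (2.1) gives $a_j=1+\gamma$ and $b_j^2=\gamma$ for $j\ge1$. Hence $\varphi_t=\lambda+\gamma\varphi_{t-1}/(1+\varphi_{t-1})$, which at $\lambda^*$ is the state evolution of Bayes approximate message passing. For $\gamma=\sigma^2=\tau^2=1$, the errors (1.1) are
$$1,\ \tfrac23,\ \tfrac58,\ \tfrac{13}{21},\ \dots\ \longrightarrow\ \tfrac{\sqrt5-1}2 .$$
The excess over the benchmark shrinks asymptotically by the factor $0.146$ per iteration. For RGD with a constant step size, this factor is at least $4/9$.

**Remark 2.5** (On conjugate gradients). By Lemma 2.1(b), the estimator $\eta X^\top y/n$ is worse than the zero estimator if $\eta>2/(a_1+\lambda^*)$. The first CG iterate for $L_{\lambda^*}$ has this form, and (A.2) below gives
$$\eta^{-1}\to\lambda^*+\frac{\int s^2(s+\lambda^*)\,d\bar F}{\int s(s+\lambda^*)\,d\bar F}.$$
Take $\gamma=\sigma^2=\tau^2=1$ and $H=(1-10^{-4})\delta_{0.1}+10^{-4}\delta_{10}$. Then (2.6) yields $\eta\approx0.487$ in the limit, while $2/(a_1+\lambda^*)\approx0.325$. So the generalization error of optimally penalized CG is not monotone in general.

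## 3. Optimality among all algorithms

### 3.1. The computational model

A gradient evaluation consists of a product with $X$ followed by a product with $X^\top$. We count these alternations and leave everything else free.

**Definition 3.1.** An algorithm is given $\sigma^2$, $\tau^2$, the eigenvalues of $\Sigma$ and of $\hat\Sigma$, and a random seed. It may request products $Xw$ or $X^\top w$, where each $w$ is an arbitrary measurable function of everything it has seen. It first makes products in a *preparation phase*. It then receives $y$, makes further products and returns an arbitrary measurable estimate $\hat\beta$. We call it a *$t$-step algorithm* if

1. the total number of products is at most a deterministic $k_n=o(n)$, and
2. the products with $X^\top$ made after receiving $y$ form at most $t$ uninterrupted runs.

The class contains $t$ iterations of RGD, MRGD, CG, proximal gradient descent and approximate message passing. It also contains their block versions, and their versions with a randomized preconditioner built from $o(n)$ products. The Lanczos recursion of Section 2.3 does not involve $y$ and counts as preparation.

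The bound $o(n)$ cannot be relaxed to $O(n)$, since $n$ products reveal $X$. It does exclude full epochs of single-sample stochastic gradient descent.

### 3.2. Lower bound with random effects

**Lemma 3.2.** *Let $U$ and $V$ be independent Haar orthogonal matrices of orders $n$ and $p$, independent of $(X,\beta,u)$. Let $\hat\beta$ be the output of a $t$-step algorithm on the data $(UXV^\top,Uy)$. Then $(X,\beta,u,V^\top\hat\beta)$ can be realized on a probability space on which*
$$V^\top\hat\beta\in\mathcal K_t+S,\qquad\dim S\le(t+1)(4k_n+2).$$
*The subspace $S$ is a function of $X$ and of auxiliary variables that are independent of $(X,\beta,u)$.*

The idea of reducing adaptive algorithms on rotationally invariant inputs to block Krylov methods is due to Chewi et al. (2024). Our proof samples $U$ and $V$ sequentially, as in Y. M. Lu (2021). It separates the directions that depend on $y$ from the others and keeps the dimension of $S$ linear in $k_n$.

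**Theorem 3.3.** *Assume (A1)–(A5) with $Z$, $\beta$ and $u$ Gaussian. Replace $\Sigma_n$ by $V_n\Sigma_nV_n^\top$, where $V_n$ is an independent Haar orthogonal matrix. Then every $t$-step algorithm satisfies*
$$\mathbb P\Big(\ell(\hat\beta)<\sigma^2\Big(\frac1{\lambda^*v_t(-\lambda^*)}-1\Big)-\varepsilon\Big)\to0\qquad\text{for all }\varepsilon>0.$$
*Moreover, for every such algorithm there is a deterministic sequence $V_n$ for which this holds, both for $\ell$ and for $\mathrm R_\Sigma$.*

The models with deterministic $V_n$ satisfy (A1)–(A5) with the same $\gamma$, $H$, $\sigma^2$ and $\tau^2$. Theorems 2.2 and 3.3 therefore identify (1.1) as the asymptotic minimax error of $t$-step algorithms over all models with these parameters. For $\Sigma=I_p$ the rotation has no effect. In that case we recover the Gaussian-prior bound of Celentano, Montanari and Wu (2020) and extend it from boundedly many products to $o(n)$ products.

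### 3.3. Optimality without random effects

Now let $\beta$ be deterministic, and read $\tau^2$ in Definition 3.1 as $\|\beta\|^2$. We need the polynomials of the second kind,
$$Q_j(s)=\int\frac{P_j(s)-P_j(x)}{s-x}\,d\bar F(x).$$
They satisfy the recursion in (2.4) for $j\ge1$, with $Q_0=0$ and $Q_1=1/b_1$. For $c\in\mathbb R^t$, put
$$\mathrm{CV}(c)=\frac1n\Big\|y-\sum_{j=1}^tc_jP_j(K)y\Big\|^2,\qquad\check\beta(c)=\sum_{j=1}^tc_j\hat\beta_{Q_j}.$$
Let $\check\beta_t=\check\beta(\hat c)$, where $\hat c$ minimizes $\mathrm{CV}$ and both families of polynomials are computed from the estimates $\hat a_j,\hat b_j$. This is a $t$-step algorithm.

**Theorem 3.4.** *Assume (A1), (A2) and (A4). Let $Z$ be standard Gaussian, let $u\sim\mathcal N(0,\sigma^2I_n)$ be independent of $Z$ with $\sigma^2>0$, and let $\beta=\beta_n$ be deterministic with bounded norm.*

*(a) We have*
$$\ell(\check\beta_t)=\min_{w\in\mathcal K_t}\ell(w)+o_{\mathbb P}(1)=\min_c\mathrm{CV}(c)-\sigma^2+o_{\mathbb P}(1).$$

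*(b) Replace $(\Sigma_n,\beta_n)$ by $(V_n\Sigma_nV_n^\top,V_n\beta_n)$ with $V_n$ an independent Haar orthogonal matrix. Then every $t$-step algorithm whose preparation has a bounded number of runs of products with $X^\top$ satisfies $\ell(\hat\beta)\ge\ell(\check\beta_t)-o_{\mathbb P}(1)$.*

The proof shows that $\mathrm{CV}(c)$ is asymptotically the leave-one-out error of $\check\beta(c)$. Part (a) is thus a version of the approach of Lu, Goodhill and Hu (2026); see also Patil, Wu and Tibshirani (2024) on leave-one-out errors along gradient descent. The new conclusion is (b): whatever the alignment of the signal with $\Sigma$, nothing is gained by leaving the Krylov space. The restriction on the preparation is needed in this argument because a long power iteration could find an isolated eigenvector aligned with $\beta$.

## Appendix A: Proofs of Section 2

We repeatedly use the following standard bound. If $\xi$ has independent standardized entries with uniformly bounded fourth moments and $A$ is deterministic, then
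$$\operatorname{Var}(\xi^\top A\xi)\le C\operatorname{tr}(AA^\top).\tag{A.1}$$
We apply it, conditionally on $X$, to $\sqrt n\,z_0$ and to $\xi=(\sqrt p\,\beta/\tau,\ u/\sigma)$.

**Proof of Lemma 2.1.** (a) The map $f\mapsto n^{-1}\operatorname{tr}(\Sigma\hat\Sigma f(\hat\Sigma))$ is integration against a nonnegative measure. On $E_n$, this measure is supported in $[0,\Lambda]$ and has bounded mass. By (2.2), (2.5) and $a_0=\gamma m_1$,
$$\frac1n\operatorname{tr}\big(\Sigma\hat\Sigma(\hat\Sigma+\lambda I)^{-1}\big)=\frac1n\operatorname{tr}\Sigma-\frac\lambda n\operatorname{tr}\big(\Sigma(\hat\Sigma+\lambda I)^{-1}\big)\to a_0+\lambda-\varphi(\lambda)=b_1^2\int\frac{d\nu(s)}{s+\lambda}.$$
The functions $(s+\lambda)^{-1}$, $\lambda>0$, span a dense subspace of $C[0,\Lambda]$, and the claim follows.

(b) On $E_n$ we have $\hat\beta_q-\beta=M\xi$, where $M$ depends only on $X$ and $\|M\|\le Cn^{-1/2}$. By (A.1), the conditional variance of $\ell(\hat\beta_q)$ is $O(1/n)$ on $E_n$. With $\lambda_n^*=\sigma^2\gamma_n/\tau^2$, its conditional mean is
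$$\frac{\tau^2}p\operatorname{tr}\Big(\Sigma\big\{(I-\hat\Sigma q(\hat\Sigma))^2+\lambda_n^*\hat\Sigma q(\hat\Sigma)^2\big\}\Big)
=\frac{\tau^2}{\gamma_n}\,\frac1n\operatorname{tr}\Big(\Sigma-\Sigma\hat\Sigma\big\{2q(\hat\Sigma)-(\hat\Sigma+\lambda_n^*I)q(\hat\Sigma)^2\big\}\Big).$$
This converges to $\mathcal E(q)$ by (a). ∎

Since $\mathbb E(yy^\top\mid X)=(\tau^2/\gamma_n)(K+\lambda_n^*I)$, the same variance bound gives, for every polynomial $f$,
$$\frac1ny^\top f(K)y\to\frac{\tau^2}\gamma\int f(s)(s+\lambda^*)\,d\bar F(s).\tag{A.2}$$

For later use, put
$$w_0=\beta,\qquad w_j=\hat\Sigma^{j-1}X^\top y/n\quad(1\le j\le t),\qquad \Gamma_n=(w_i^\top\Sigma w_j)_{0\le i,j\le t}.$$
The loss $\ell(\hat\beta_q)$ is a quadratic polynomial in the coefficients of $q$, and its values at finitely many $q$ determine $\Gamma_n$. Lemma 2.1(b) therefore shows that $\Gamma_n$ converges to a deterministic matrix $\Gamma$. The block $(\Gamma_{ij})_{i,j\ge1}$ is a positive multiple of the moment matrix of $(s+\lambda^*)\,d\nu(s)$, so it is positive definite.

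**Proof of Theorem 2.2.** *Consistency of the coefficients.* By (A.1), $z_0^\top K^jz_0\to\int s^jd\bar F$ for every $j$. The Lanczos coefficients are the recurrence coefficients of the measure with these moments. Each is a continuous function of finitely many moments wherever the relevant Hankel determinants are positive, as they are for $\bar F$. Hence $\hat a_j\to a_j$ and $\hat b_j\to b_j$.

The law $\bar F$ has mean $a_0$ and variance $b_1^2$. So (A.2) gives $\hat\rho\to a_0+b_1^2/(a_0+\lambda^*)$, and therefore $\hat\lambda_n\to\lambda^*$.

*Form of the iterates.* Let $\hat J_t$ be $J_t$ with the estimated coefficients. Up to a block of zeros it is a compression of $K$, so its eigenvalues $\hat\theta_j$ lie in $[0,\|K\|]$. The polynomials $\pi_t(s)=\det(\hat J_t-sI)$ satisfy
$$\pi_t=(\hat a_t-s)\pi_{t-1}-\hat b_t^2\pi_{t-2},\qquad\pi_0=1,\quad\pi_{-1}=0.$$
By induction, $\eta_t=\pi_{t-1}(-\lambda)/\pi_t(-\lambda)>0$. Consequently, with $r_0=r_{-1}=1$, the polynomials
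$$r_t(s)=\frac{\pi_t(s)}{\pi_t(-\lambda)}=\prod_{j=1}^t\Big(1-\frac{s+\lambda}{\hat\theta_j+\lambda}\Big)\tag{A.3}$$
satisfy
$$r_t=r_{t-1}-\eta_t(s+\lambda)r_{t-1}+\hat b_t^2\eta_t\eta_{t-1}(r_{t-1}-r_{t-2}).$$
Since $\nabla L_\lambda(w)=(\hat\Sigma+\lambda I)(w-\hat\beta_R(\lambda))$, comparison with (2.7) gives $\hat\beta_t(\lambda)=(I-r_t(\hat\Sigma))\hat\beta_R(\lambda)$. Thus $\hat\beta_t(\lambda)=\hat\beta_{\hat q}$ with $\hat q=(1-r_t)/(s+\lambda)$.

*Limit of the loss.* The coefficients of $\hat q$ converge to those of the polynomial $q_t$ of degree less than $t$ that equals $1/(s+\lambda)$ at the atoms of $\nu_t$. As $\Gamma_n\to\Gamma$, the loss converges to $\mathcal E(q_t)$. The same holds for the penalty $\hat\lambda_n$, with $\lambda=\lambda^*$ in the limit.

The integrand in $\mathcal E(q_t)$ has degree at most $2t-1$. We may therefore replace $\nu$ by $\nu_t$ and obtain
$$b_1^2\int\{2q_t-(s+\lambda^*)q_t^2\}\,d\nu=b_1^2\int\Big\{\frac1{s+\lambda}+\frac{\lambda-\lambda^*}{(s+\lambda)^2}\Big\}d\nu_t=(\lambda+a_0-\varphi_t)+(\lambda-\lambda^*)(\varphi_t'-1).$$
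Together with $\tau^2\lambda^*/\gamma=\sigma^2$, this gives $\mathcal E(q_t)=\mathrm R_t(\lambda)$.

*Limit of the generalization error.* On $E_n$, (A.3) bounds the coefficients of $\hat q$ by a constant, uniformly over penalties in a compact subset of $(0,\infty)$. On this event the loss is at most $C(\|\beta\|^2+\|u\|^2/n)$, which is bounded in $L^2$. So the loss multiplied by $\mathbf 1_{E_n}$ converges in $L^1$, and so does its conditional expectation given $X$. ∎

**Proof of Theorem 2.3.** (a) We have $\varphi_t=N_t/D_t$, where $D_t=\det(J_t+\lambda I)$ and $N_t$ is the determinant of the leading $(t+1)\times(t+1)$ block of $T+\lambda I$. Both sequences solve $x_t=(a_t+\lambda)x_{t-1}-b_t^2x_{t-2}$, with $(N_{-1},N_0)=(1,a_0+\lambda)$ and $(D_{-1},D_0)=(0,1)$. By induction,
$$\varphi_{t-1}-\varphi_t=\frac{b_1^2\cdots b_t^2}{D_{t-1}D_t}>0.$$
Put $\psi_t=D_t'/D_t=\operatorname{tr}(J_t+\lambda I)^{-1}$ and $\psi_0=0$. Differentiating the last display in $\lambda$ gives
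$$\mathrm R_{t-1}(\lambda)-\mathrm R_t(\lambda)=\frac{\tau^2}\gamma\,\frac{b_1^2\cdots b_t^2}{D_{t-1}D_t}\,\big\{1+(\lambda-\lambda^*)(\psi_{t-1}+\psi_t)\big\}.\tag{A.4}$$
This is positive if $\lambda\ge\lambda^*$.

By the Schur complement formula, the leading block of $(J_t+\lambda I)^{-1}$ of order $t-1$ dominates $(J_{t-1}+\lambda I)^{-1}$. The last diagonal entry of $(J_t+\lambda I)^{-1}$ is at least $1/(\Lambda+\lambda)$. Hence $\psi_t$ increases strictly to infinity. For $\lambda<\lambda^*$, the expression in braces in (A.4) therefore decreases strictly to $-\infty$, which gives the stated shape.

Finally, $\nu_t\to\nu$ weakly, because the moments converge and the supports lie in $[0,\Lambda]$. Thus $\varphi_t\to\varphi$ and $\varphi_t'\to\varphi'$.

(b) We have $\mathrm R_t'(\lambda)=(\tau^2/\gamma)(\lambda^*-\lambda)\varphi_t''(\lambda)$ and $\varphi_t''<0$, which proves the first claim. For $\deg q<t$, Gauss quadrature and pointwise maximization give
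$$\int\{2q-(s+\lambda^*)q^2\}\,d\nu=\int\{2q-(s+\lambda^*)q^2\}\,d\nu_t\le\int\frac{d\nu_t(s)}{s+\lambda^*}.$$
Equality holds if $q=1/(s+\lambda^*)$ at the atoms of $\nu_t$.

(c) Put $r=1-(s+\lambda^*)q$. By (2.3) and (2.5),
$$\mathcal E(q)-\mathrm R(\lambda^*)=\frac{\tau^2b_1^2}\gamma\int\frac{r(s)^2}{s+\lambda^*}\,d\nu(s).$$
The choice $r=1$ gives $\mathrm R_0(\lambda^*)-\mathrm R(\lambda^*)$. The Chebyshev polynomial of degree $t$ for $[0,\Lambda]$, normalized by $r(-\lambda^*)=1$, satisfies $|r|\le2\{(\sqrt\kappa-1)/(\sqrt\kappa+1)\}^t$ on that interval. Now apply (b). ∎

## Appendix B: Proofs of Section 3

**Proof of Lemma 3.2.** Write $k=k_n$. Condition on $(X,\beta,u)$ and on the seed. The eigenvalues given to the algorithm do not depend on $U$ or $V$.

*Sequential sampling.* We reveal $U$ only as far as needed. At each moment, $U$ is known on a subspace $\mathcal U\subset\mathbb R^n$, which is initially $\{0\}$. By invariance of Haar measure, the restriction of $U$ to $\mathcal U^\perp$ is, given the past, a uniformly distributed isometry onto $(U\mathcal U)^\perp$. There are two kinds of requests.

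- *Evaluate $Ux$.* The image of the normalized component of $x$ in $\mathcal U^\perp$ is uniform on the unit sphere of $(U\mathcal U)^\perp$. We draw it with fresh randomness. This adds $x$ to $\mathcal U$.
- *Evaluate $U^\top w$.* The preimage of the normalized component of $w$ in $(U\mathcal U)^\perp$ is uniform on the unit sphere of $\mathcal U^\perp$. We realize it as the normalized projection onto $\mathcal U^\perp$ of the next unused vector in a list $g_1,\dots,g_{k+1}$ of independent standard Gaussian vectors. This adds that vector to $\mathcal U$, after which $U^\top w\in\mathcal U$.

If the component in question vanishes, the answer is already known and nothing is drawn. We treat $V$ in the same way, with a subspace $\mathcal V\subset\mathbb R^p$ and Gaussian vectors $h_1,\dots,h_{k+1}$. All auxiliary variables are independent of $(X,\beta,u)$.

The operations of the algorithm affect these subspaces as follows.

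- A product $UXV^\top w$ adds at most one $h_i$ to $\mathcal V$ and then a vector of $X\mathcal V$ to $\mathcal U$.
- A product $VX^\top U^\top w$ adds at most one $g_i$ to $\mathcal U$ and then a vector of $X^\top\mathcal U$ to $\mathcal V$.
- Revealing $Uy$ adds $y$ to $\mathcal U$.
- Evaluating $V^\top\hat\beta$ at the end adds at most one $h_i$ to $\mathcal V$, after which $V^\top\hat\beta\in\mathcal V$.

*The subspace $S$.* Let $\mathcal U_0$ and $\mathcal V_0$ be the subspaces at the end of the preparation. They have dimension at most $k$ and were constructed without $\beta$ or $u$. Put
$$\mathcal U_*=\mathcal U_0+\operatorname{span}\{g_i\},\qquad S_0=\mathcal V_0+\operatorname{span}\{h_i\}+X^\top\mathcal U_*,\qquad S_j=\sum_{i=0}^j\hat\Sigma^iS_0,$$
and $W_j=\mathcal K_j+S_j$. We claim that, as long as at most $j$ runs of transposed products have been started after the response is revealed,
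$$\mathcal V\subset W_j,\qquad\mathcal U\subset\operatorname{span}\{y\}+\mathcal U_*+XW_j.\tag{B.1}$$
This holds for $j=0$ when the response is revealed, and it is preserved by products with $UXV^\top$. During run $j+1$, the space $\mathcal U$ gains only vectors $g_i$, so the second inclusion persists. The vectors added to $\mathcal V$ during this run therefore lie in
$$\operatorname{span}\{X^\top y\}+X^\top\mathcal U_*+\hat\Sigma W_j\subset W_{j+1}.$$
This proves (B.1) by induction. The lemma follows with $S=S_t$, since $\dim S_0\le4k+2$. ∎

**Proof of Theorem 3.3.** Start from Gaussian data with covariance $\Sigma$, and rotate them as in Lemma 3.2. Given $U$ and $V$, the triple $(UZV^\top,V\beta,Uu)$ has the same law as $(Z,\beta,u)$. Hence $(UXV^\top,Uy)$ follows the model of the theorem, with covariance $V\Sigma V^\top$ and signal $V\beta$. By Lemma 3.2, the loss of the algorithm is
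$$\|\hat\beta-V\beta\|_{V\Sigma V^\top}^2=\|V^\top\hat\beta-\beta\|_\Sigma^2\ge\min_{w\in\mathcal K_t+S}\|w-\beta\|_\Sigma^2.$$

Let $\Pi$ be the orthogonal projection onto $\Sigma^{1/2}S$. With the vectors $w_j$ of Appendix A, the last minimum equals
$$\min_{c\in\mathbb R^t}\Big\|(I-\Pi)\Sigma^{1/2}\Big(w_0-\sum_{j=1}^tc_jw_j\Big)\Big\|^2.\tag{B.2}$$
On $E_n$ we have $w_j=M_j\xi$, where $M_j$ depends only on $X$ and $\|M_j\|\le Cn^{-1/2}$. Since $\xi$ is independent of $(X,S)$,
$$\mathbb E\big(\|\Pi\Sigma^{1/2}w_j\|^2\mid X,S\big)\le C\,\frac{\dim S}n\to0\qquad\text{on }E_n.$$
The Gram matrix of the vectors $(I-\Pi)\Sigma^{1/2}w_j$ thus converges to $\Gamma$. The block $(\Gamma_{ij})_{i,j\ge1}$ is positive definite, so the minimum (B.2), which is a Schur complement, converges as well. Its limit is $\min_{\deg q<t}\mathcal E(q)=\mathrm R_t(\lambda^*)$, by Theorem 2.3(b). This proves the first statement.

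Next, choose $\varepsilon_n\downarrow0$ such that $\mathbb P(\ell(\hat\beta)<\mathrm R_t(\lambda^*)-\varepsilon_n)\le\varepsilon_n$. By Fubini's theorem, the same bound holds for some fixed value of $V_n$. For this sequence, the conditional probability of the event given $X$ tends to zero. As $\ell\ge0$, the bound for $\mathrm R_\Sigma$ follows. ∎

**Proof of Theorem 3.4.** (a) Fix $c\in\mathbb R^t$ and use the exact coefficients $a_j,b_j$. We first show that
$$\mathrm{CV}(c)=\sigma^2+\ell(\check\beta(c))+o_{\mathbb P}(1).\tag{B.3}$$
Let $x_i^\top$ be the $i$-th row of $X$. A subscript $-i$ means that observation $i$ is deleted while the factor $1/n$ is kept. Expand $(K^my)_i$ as a sum over index paths starting at $i$, and split each path at its last visit to $i$. This gives the identity
$$(K^my)_i=(K^m)_{ii}\,y_i+\sum_{j=0}^{m-1}(K^j)_{ii}\;x_i^\top\hat\Sigma_{-i}^{\,m-1-j}\,\frac{X_{-i}^\top y_{-i}}n.\tag{B.4}$$

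The law of $K$ is orthogonally invariant, and all moments of $\|K\|$ are bounded. Hence $(K^j)_{ii}\to\int s^jd\bar F$ in every $L^r$, $r<\infty$. The factors multiplying these diagonal entries in (B.4) have bounded moments of all orders, because $x_i$ is independent of $(X_{-i},y_{-i})$.

Apply (B.4) to the monomials of $P=1-\sum_jc_jP_j$. Using $\int P\,d\bar F=1$ and $(s^m-x^m)/(s-x)=\sum_{j<m}x^js^{m-1-j}$, we obtain
$$(P(K)y)_i=y_i-x_i^\top\check\beta_{-i}(c)+o_{L^2}(1),\tag{B.5}$$
uniformly in $i$ by exchangeability.

The telescoping identity
$$\hat\Sigma^m-\hat\Sigma_{-i}^m=\frac1n\sum_{j<m}\hat\Sigma^jx_ix_i^\top\hat\Sigma_{-i}^{\,m-1-j}$$
and the same moment bounds show that $\|\check\beta(c)-\check\beta_{-i}(c)\|=O(n^{-1/2})$ in every $L^r$. The same bound holds when a second observation is deleted. Put
$$\zeta_i=\big(y_i-x_i^\top\check\beta_{-i}(c)\big)^2-\sigma^2-\ell\big(\check\beta_{-i}(c)\big).$$
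For $i\ne j$, replace the estimators in $\zeta_i$ and $\zeta_j$ by the one computed without both observations. This changes each variable by $o_{L^2}(1)$. The new variables are centered and independent given the other observations. Thus $\mathbb E\zeta_i\zeta_j\to0$, and $n^{-1}\sum_i\zeta_i\to0$ in $L^2$. Together with (B.5), this proves (B.3).

Both sides of (B.3) are quadratic polynomials in $c$ with $O_{\mathbb P}(1)$ coefficients. Evaluating them at finitely many points shows that their coefficients differ by $o_{\mathbb P}(1)$. By the orthonormality of the $P_j$ and (A.1), the quadratic part of $\mathrm{CV}$ has the entries
$$\frac1ny^\top P_i(K)P_j(K)y=\frac1n(X\beta)^\top P_i(K)P_j(K)X\beta+\sigma^2\delta_{ij}+o_{\mathbb P}(1).$$
Its smallest eigenvalue is therefore at least $\sigma^2-o_{\mathbb P}(1)$. Hence the minimizers of both polynomials are $O_{\mathbb P}(1)$, and each minimizes the other polynomial up to $o_{\mathbb P}(1)$.

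Using $\hat a_j,\hat b_j$ changes all coefficients by $o_{\mathbb P}(1)$ and does not affect this conclusion. Since $\deg Q_j=j-1$, the vectors $\check\beta(c)$ exhaust $\mathcal K_t$, and (a) follows.

(b) Rotate the data as in the proof of Theorem 3.3. The quantity $\min_{\mathcal K_t}\ell$ is invariant under the rotation. By (a), it suffices to show that (B.2) equals $\min_{\mathcal K_t}\ell+o_{\mathbb P}(1)$. The proof of (a) bounds the smallest eigenvalue of $(w_i^\top\Sigma w_j)_{i,j\ge1}$ away from zero, with probability tending to one. So we only need to prove that
$$\|\Pi\Sigma^{1/2}w_j\|\to0,\qquad 0\le j\le t.\tag{B.6}$$

Suppose that the preparation has at most $r$ runs. The induction for (B.1), applied to the preparation, shows that $S$ lies in the column space of the matrix $M$ with columns
$$n^{-1/2}\hat\Sigma^jh_i,\qquad n^{-1}\hat\Sigma^jX^\top g_i,\qquad 0\le j\le d:=r+t+1,\quad 1\le i\le k_n+1.$$
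The number $m$ of columns is $o(n)$.

Let $c\in\mathbb R^m$ be a unit vector. Given $(X,y)$, the vector $Mc$ is centered Gaussian with covariance
$$\frac1n\sum_i\big\{f_i(\hat\Sigma)^2+\hat\Sigma\tilde f_i(\hat\Sigma)^2\big\},$$
where $f_i,\tilde f_i$ are the polynomials of degree at most $d$ whose coefficients are the entries of $c$. On $E_n$ this covariance has norm at most $C/n$, and
$$C\ge\mathbb E\big(\|Mc\|_\Sigma^2\mid X,y\big)\ge\frac1n\sum_i\operatorname{tr}\Big(\Sigma\hat\Sigma\big\{\Lambda^{-1}f_i(\hat\Sigma)^2+\tilde f_i(\hat\Sigma)^2\big\}\Big).$$
Lemma 2.1(a) does not involve $\beta$, and the moment matrix of $\nu$ of order $d$ is positive definite. Hence, with probability tending to one, the right-hand side exceeds a constant $c_0>0$ simultaneously for all unit vectors $c$.

On this event, Gaussian concentration gives $\sqrt{c_0}/2\le\|Mc\|_\Sigma\le C$ for each fixed $c$, except with conditional probability at most $2e^{-n/C}$. A net of the unit sphere with a fixed small mesh has $e^{O(m)}=e^{o(n)}$ points. A union bound therefore shows that the smallest singular value of $\Sigma^{1/2}M$ is at least $\sqrt{c_0}/4$, with probability tending to one. In that case
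$$\|\Pi\Sigma^{1/2}w_j\|^2\le\frac{16}{c_0}\,\|M^\top\Sigma w_j\|^2.$$
Finally, $\mathbb E(\|M^\top\Sigma w_j\|^2\mid X,y)\le C\,m\|w_j\|^2/n\to0$ on $E_n$. This proves (B.6). ∎
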